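# The Limit and the Optimal Rates of the Local Gaussian Partial Correlation in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local Gaussian partial correlation (LGPC) is computed from a Gaussian density fitted near a point by local likelihood. For the full fit, which estimates all local correlations jointly, asymptotic normality has been stated for three variables. That statement assumes that the population fit converges as the bandwidth $b$ vanishes, and gives no formula for the limiting covariance. This paper treats any number $p\ge3$ of variables. We prove that the population limit exists for almost every value of the log-density and its first two derivatives at the point, and identify it through a constrained least squares problem. The estimator is then asymptotically normal with an explicit covariance matrix. Its rate is either $\sqrt{nb^{p+2}}$ or $\sqrt{nb^{p+4}}$, a single inequality decides which, and both lead to minimax rates. Finally, we show that independent variables provide exceptional cases, where the limit is not normal and the estimated LGPC can have a non-random sign.

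## 1 Introduction

A partial correlation summarizes conditional dependence in one number, which is adequate for Gaussian data but often not otherwise. Otneim and Tjøstheim (2019), henceforth OT, localize it. They transform the marginals to normality, fit a Gaussian correlation matrix near a point by the local likelihood of Hjort and Jones (1996), and take the partial correlation of the fitted matrix.

Theorem 1 of OT concerns the joint fit of three correlations and asserts asymptotic normality at the rate $\sqrt{nb^5}$. It assumes that the population parameter is unique and converges as $b\to0$, without identifying the limit. The leading covariance term is described as unavailable in practice. For more than three variables OT turn to a different, pairwise estimator.

Our purpose is to supply a limit theory for the full fit in every dimension. We obtain the target, the rate, the covariance matrix and a matching lower bound. We also show that some points must be excluded: in the design of OT's first simulated example, and with their bandwidth rule, the full fit is not asymptotically normal.

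Apart from OT, the closest work is that of Tjøstheim and Hufthammer (2013), who found the slow rate of multi-parameter local Gaussian fits in two dimensions. Hjort and Jones (1996, Section 4) relate the number of parameters in a univariate fit to the number of derivatives it reproduces. Loader (1996) and Strähl, Ziegel, and Dümbgen (2020) study the unrestricted log-quadratic fit, which estimates the $j$th derivative of the log-density at the rate $\sqrt{nb^{p+2j}}$. We borrow the latter authors' view of that fit as a function of local moments. Deep and Deep (2026) consider bandwidth choice in the bivariate case. We know of no later limit theorem for the full correlation fit. Its difficulty is that the family is curved and too small to reproduce the derivatives, so the likelihood need not be concave and misspecification persists as $b\to0$.

Section 2 recalls the estimator, and Section 3 defines its limit. Section 4 contains the main theorem, the minimax result and examples. Independence is treated in Section 5. Proofs of the theorems are in the Appendix.

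## 2 The full local Gaussian fit

Let $X_1,\dots,X_n$ come from a strictly stationary sequence in $\mathbb R^p$, $p\ge3$, with continuous marginal distribution functions $F_j$. Put $Z_{ij}=\Phi^{-1}(F_j(X_{ij}))$, and let $f$ be the density of $Z_i$. The pseudo-observations $\hat Z_i$ use $\hat F_j(x)=(n+1)^{-1}\sum_i1(X_{ij}\le x)$ in place of $F_j$.

Let $\mathcal C$ be the set of positive definite correlation matrices. We identify $R\in\mathcal C$ with its vector $\rho$ of $d=p(p-1)/2$ correlations. Directions in $\mathcal C$ form the space $\mathcal H$ of symmetric matrices with zero diagonal. Write $\psi(\cdot,R)$ for the $\mathcal N(0,R)$ density and $K_b=b^{-p}K(\cdot/b)$, and fix $z\ne0$ with $f(z)>0$. The local likelihood and its population version are

$$L_n(R)=\frac1n\sum_{i=1}^nK_b(\hat Z_i-z)\log\psi(\hat Z_i,R)-\int K_b(y-z)\psi(y,R)\,dy,$$

$$L_b(R)=\int K_b(y-z)\{f(y)\log\psi(y,R)-\psi(y,R)\}\,dy.$$

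Their maximizers over all of $\mathcal C$ are denoted by $\hat R$ and $R_b$. With $\Omega=R^{-1}$, the partial correlation of the first two variables is $\alpha(R)=-\Omega_{12}/\sqrt{\Omega_{11}\Omega_{22}}$. The estimated LGPC is $\hat\alpha=\alpha(\hat R)$.

Throughout, $K$ is a radially symmetric Lipschitz probability density, scaled so that $\int uu^TK=I$. We assume that, for some $C_0,c_0>0$,

$$|K(u)|+|\nabla K(u)|\le C_0e^{-c_0|u|^2}\quad\text{a.e.}\tag{1}$$

This covers the Gaussian kernel and compactly supported kernels. Put

$$\mu=\int u_1^2u_2^2K,\qquad \nu_1=\int u_1^2K^2,\qquad \nu_2=\int u_1^2u_2^2K^2.$$

Let $\mathcal P$ be the space of polynomials of degree at most two, with inner product $\langle q,q'\rangle=\int Kqq'$. Each $q\in\mathcal P$ is an orthogonal sum of

$$\pi_0(q_0)=q_0,\qquad \pi_1(q_1)=q_1^Tu,\qquad \pi_2(q_2)=\tfrac12(u^Tq_2u-\operatorname{tr}q_2),$$

where $q_0$ is a scalar, $q_1$ a vector and $q_2$ a symmetric matrix. We write $q=(q_0,q_1,q_2)$ and give the components the inherited inner products. These are Euclidean for $q_0$ and $q_1$, while

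$$\|q_2\|^2=\tfrac\mu2\operatorname{tr}q_2^2+\tfrac{\mu-1}4(\operatorname{tr}q_2)^2.$$

Transposes of linear maps are adjoints for these inner products.

## 3 The limiting local Gaussian partial correlation

### 3.1 Definition

Put $w=w(R)=\Omega z$. The value, gradient and Hessian of $\log\psi(\cdot,R)$ at $z$ are

$$g_0(R)=-\tfrac12\{p\log2\pi+\log\det R+z^Tw\},\qquad g_1(R)=-w,\qquad g_2(R)=-\Omega.$$

Their derivatives in the direction $H\in\mathcal H$ are

$$\begin{aligned}
g_0'H&=\tfrac12(w^THw-\operatorname{tr}\Omega H),& g_0''[H,H]&=\tfrac12\operatorname{tr}(\Omega H\Omega H)-w^TH\Omega Hw,\\
g_1'H&=\Omega Hw,& g_1''[H,H]&=-2\Omega H\Omega Hw,\\
g_2'H&=\Omega H\Omega,& g_2''[H,H]&=-2\Omega H\Omega H\Omega.
\end{aligned}\tag{2}$$

Let $g^*=(g_0^*,g_1^*,g_2^*)$ be the value, gradient and Hessian of $\log f$ at $z$. We call this the *jet* of $f$. In a window of width $b$, an error in $g_j$ has size $b^j$, so low derivatives should take priority in the fit. For $k=1,2$ we therefore consider the problem

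$$\text{minimize }\tfrac12\|g_k(R)-g_k^*\|^2\text{ over }R\in\mathcal C,\quad\text{subject to }g_j(R)=g_j^*\text{ for }j<k.\tag{$P_k$}$$

The jet is *regular of order $k$* if the following hold:

- **(R1)** $(P_k)$ has exactly one solution $R_0$.
- **(R2)** The derivative of $(g_j)_{j<k}$ at $R_0$ is surjective. We denote its kernel by $\mathcal T$.
- **(R3)** The Hessian $Q$ of the Lagrangian of $(P_k)$ at $R_0$ is positive definite on $\mathcal T$.

Regularity of order 1 does not involve $g_2^*$. For a regular jet, the *limiting LGPC* is $\alpha_0=\alpha(R_0)$.

### 3.2 Properties

For $w\in\mathbb R^p$, the fibre $\mathcal C_w=\{R\in\mathcal C:Rw=z\}$ is convex. Put $h(w)=\inf_{\mathcal C_w}g_0$, with $h(w)=\infty$ if the fibre is empty. Computing $h$ amounts to maximizing the concave function $\log\det R$ under linear constraints.

**Theorem 1.** *Let $p\ge3$ and $z\ne0$.*

1. *The regular jets of each order form an open set, and Lebesgue-almost every jet is regular.*
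2. *If $p=3$, every regular jet has order 1.*
3. *If $p\ge4$, a regular jet has order 1 when $g_0^*<h(-g_1^*)$, and order 2 when $g_0^*>h(-g_1^*)$. Both orders occur.*
4. *Every jet belongs to a smooth density with standard normal marginals.*

Thus the order cannot be found by counting parameters. For $p\ge4$ there are more correlations than the $p+1$ numbers in $(g_0^*,g_1^*)$, and yet these numbers cannot be reproduced on an open set of jets.

## 4 Estimating the limiting LGPC

### 4.1 Asymptotic theory

For a regular jet of order $k$, let the columns of $T$ be a basis of $\mathcal T$, and put $G=g_k'(R_0)$. Let $v(u)\in\mathbb R^d$ have components $\pi_k(\partial g_k/\partial\rho_{ij})(u)$, evaluated at $R_0$. Define

$$\Pi=T(T^TQT)^{-1}T^T,\qquad \Sigma=\frac1{f(z)}\,\Pi\Big(\int K^2vv^T\,du\Big)\Pi.\tag{3}$$

Write $\gamma(y,R)=K_b(y-z)\nabla_\rho\log\psi(y,R)$. As in OT, put $J_b=-\nabla^2L_b(R_b)$ and $M_b=b^p\operatorname{Var}\gamma(Z_1,R_b)$. The sandwich estimator is

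$$\hat V=\hat J^{-1}\Big\{n^{-2}\sum_i\gamma(\hat Z_i,\hat R)\gamma(\hat Z_i,\hat R)^T\Big\}\hat J^{-1},\qquad \hat J=-\nabla^2L_n(\hat R).$$

**Theorem 2.** *Let $p\ge3$ and $k\in\{1,2\}$, and suppose that:*

1. *The density $f$ is bounded, is $C^k$ near $z$, and has a regular jet of order $k$.*
2. *The strong mixing coefficients of $\{Z_i\}$ satisfy $\alpha_{\rm mix}(j)=o(j^{-2})$.*
3. *For some $j_0$, the pairs $(Z_0,Z_j)$, $j\ge j_0$, have uniformly bounded densities. For $1\le j<j_0$, $P(|Z_0-z|\le\epsilon,\ |Z_j-z|\le\epsilon)=o(\epsilon^p)$ as $\epsilon\to0$.*
4. *The bandwidth satisfies $b^2\log n\to0$ and $nb^{p+2k}\to\infty$.*

*Then the following statements hold.*

*(a) For all small $b$, $R_b$ exists and is unique, and $R_b\to R_0$. With probability tending to one, $\hat R$ exists and is unique.*

*(b) We have*

$$\sqrt{nb^{p+2k}}\,(\hat\rho-\rho_b)\xrightarrow{\mathcal L}\mathcal N(0,\Sigma),\qquad nb^{p+2k}\hat V\xrightarrow{P}\Sigma.$$

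*(c) If $f$ is $C^{k+2}$ near $z$, then $\rho_b=\rho_0+b^2B+o(b^2)$ for a vector $B$. If also $nb^{p+2k+4}\to\kappa^2$ with $0\le\kappa<\infty$, then $\sqrt{nb^{p+2k}}(\hat\rho-\rho_0)\xrightarrow{\mathcal L}\mathcal N(\kappa B,\Sigma)$.*

*(d) If $nb^{p+4k}\to\infty$, then $\sqrt{nb^p}\,M_b^{-1/2}J_b(\hat\rho-\rho_b)\xrightarrow{\mathcal L}\mathcal N(0,I_d)$.*

By the delta method, $\hat\alpha$ has asymptotic variance $\sigma^2=\nabla\alpha(R_0)^T\Sigma\nabla\alpha(R_0)$. When $\sigma^2>0$,

$$\frac{\hat\alpha-\alpha(R_b)}{\{\nabla\alpha(\hat R)^T\hat V\nabla\alpha(\hat R)\}^{1/2}}\xrightarrow{\mathcal L}\mathcal N(0,1),$$

and the denominator can be computed without knowing $k$.

For $p=3$, part (b) gives OT's rate together with its covariance matrix, and part (d) is their standardized statement with the normalization and centering corrected. Their first condition, read as a statement about maximizers, is now conclusion (a). No compact parameter space is needed. Their mixing condition is $\sum j^\lambda\alpha_{\rm mix}(j)^{1-2/\delta}<\infty$ with $\delta>2$ and $\lambda>1-2/\delta$. It implies ours, because the coefficients decrease and $(\lambda+1)/(1-2/\delta)>2$.

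The smoothness requirement, conditions 3 and 4, and the tail bound (1) are not in OT's statement, although their result for pseudo-observations requires a compactly supported kernel. Condition 3 prevents visits to $z$ from clustering. It permits successive vectors to share coordinates, as they do in studies of Granger causality.

Our next result shows that the slow rates belong to the target and not only to the estimator. Fix an integer $\ell>k$. Let $\mathcal F_\epsilon$ consist of the densities $\tilde f$ with standard normal marginals and $\|\tilde f-f\|_{C^\ell(\mathbb R^p)}\le\epsilon$. Following the bias reduction idea of Schucany and Sommers (1977), put

$$\check\alpha=\sum_{i=1}^Nc_i\hat\alpha_{ib},\qquad N=\lceil(\ell-k)/2\rceil.$$

Here $\hat\alpha_{ib}$ uses bandwidth $ib$, and the weights solve $\sum c_i=1$ and $\sum c_ii^{2j}=0$ for $1\le j<N$. For $\ell\le k+2$ this is just $\hat\alpha$.

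**Theorem 3.** *Let the observations be independent. Suppose that $f$ satisfies condition 1 and is $C^\ell$ near $z$. Put $r_n=n^{-(\ell-k)/(2\ell+p)}$. For all small $\epsilon>0$:*

*(a) With $b=n^{-1/(2\ell+p)}$, we have $\check\alpha-\alpha_0(\tilde f)=O_P(r_n)$ uniformly over $\tilde f\in\mathcal F_\epsilon$.*

*(b) If $\sigma^2>0$, there is $c>0$ such that, for all large $n$ and every estimator $\bar\alpha$,*

$$\sup_{\tilde f\in\mathcal F_\epsilon}P_{\tilde f}\{|\bar\alpha-\alpha_0(\tilde f)|\ge cr_n\}\ge\tfrac14.$$

In particular, for $p=\ell=3$ and $\sigma^2>0$, OT's rule $b\propto n^{-1/9}$ attains the optimal rate $n^{-2/9}$.

### 4.2 Examples

**Three variables.** Here $\Sigma=\nu_1f(z)^{-1}\Pi G^TG\Pi$, where

$$G=\Omega\begin{pmatrix}w_2&w_3&0\\w_1&0&w_3\\0&w_1&w_2\end{pmatrix},$$

and $\mathcal T$ is the plane orthogonal to $(w_iw_j-\Omega_{ij})_{i<j}$. The limiting covariance therefore has rank at most two.

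**Gaussian data.** If $f=\psi(\cdot,R_0)$, then $R_b=R_0$ for every $b$, and $Q=G^TG$. For $p=3$ the jet is regular whenever $w_1w_2w_3\ne0$ and $ww^T-\Omega$ is not diagonal.

For $p\ge4$ and $R_0\ne I$, the jet is regular of order 2 at almost every $z$. To see this, relabel so that $\Omega_{12}\neq0$. Take

$$H_{12}=w_3w_4,\quad H_{34}=w_1w_2,\quad H_{13}=-w_2w_4,\quad H_{24}=-w_1w_3,$$

with all other correlations zero. Then $Hw=0$, while $g_0'H$ is a non-zero polynomial in $w$. Together with Lemma 1(c) below, this gives (R2) for almost every $z$. Conditions (R1) and (R3) hold because $g_2$ and $g_2'$ are injective. The rate is thus $\sqrt{nb^{p+4}}$.

**Three independent variables.** Let $R_0=I$ and $z_1z_2z_3\ne0$. Then $H=\Pi G^Tx$ solves $Hz=\beta$, where $\beta$ is the projection of $x$ on $z^\perp$. This gives $H_{12}=-z_3\beta_3/(z_1z_2)$, and hence

$$\sigma^2=\frac{\nu_1}{f(z)}\cdot\frac{z_3^2(z_1^2+z_2^2)}{z_1^2z_2^2|z|^2}.$$

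## 5 The LGPC under independence

The examples leave out independence when $p\ge4$, and also the plane $z_3=0$ when $p=3$. In both cases the space $\mathcal H_z=\{H\in\mathcal H:Hz=0\}$ is non-trivial. Moving from $I$ in such a direction leaves $g_1$ unchanged and changes $g_0$ only to second order.

Let $\bar z$ be the projection of $z$ on $\mathcal V=\{Hz:H\in\mathcal H\}$, and put $\omega=\mu|\bar z|$. If $z$ has two or more non-zero coordinates, then $z^THz\ne0$ for some $H$, so $\omega>0$.

**Theorem 4.** *Suppose that:*

1. *$f=\psi(\cdot,I)$, and conditions 2 and 3 of Theorem 2 hold.*
2. *The point $z$ has at least two non-zero coordinates, and exactly two if $p=3$.*
3. *$b=cn^{-1/(p+6)}$ for some $c>0$.*

*Put $\tau^2=c^{-(p+6)}/f(z)$, and let $\zeta\sim\mathcal N(0,\tau^2\nu_1)$. Independently, let $\eta$ be centered Gaussian on $(\mathcal H_z,\|\cdot\|)$ with covariance $\tau^2\nu_2/\mu$ times the identity. Let $\theta$ be the unique positive root of*

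$$2\theta^3/\omega^2+(1+2\zeta/\omega)\,\theta=\|\eta\|.\tag{4}$$

*Then a maximizer $\hat R$ exists with probability tending to one, and any measurable choice satisfies the following.*

*(a) $b^{-1}(\hat R-I)\xrightarrow{\mathcal L}A=\theta\eta/\|\eta\|$. Every non-zero linear functional on $\mathcal H_z$, applied to $A$, is non-degenerate and not normal.*

*(b) If $p\ge4$ and $z_1z_2z_3z_4\ne0$, then $b^{-1}\hat\alpha\xrightarrow{\mathcal L}A_{12}$, which is non-degenerate and not normal.*

*(c) If $p=3$ and $z_3=0$, then*

$$b^{-2}\hat\alpha\xrightarrow{\mathcal L}\frac{\theta^2}{\mu}\Big(\frac{z_1z_2}{z_1^2+z_2^2}-\frac1{2z_1z_2}\Big).$$

By (a) and convergence of types, no affine standardization of $\hat\rho$ has an $\mathcal N(0,I_d)$ limit. This happens even though $I$ is the unique population maximizer for every $b$.

In (c), the bandwidth follows OT's rule and $b^{-2}$ is proportional to $\sqrt{nb^5}$. Wherever $z_1^{-2}+z_2^{-2}>2$, the estimated LGPC has the sign opposite to $z_1z_2$ with probability tending to one. A dependence map on the plane $z_3=0$ can therefore show a systematic quadrant pattern, of vanishing amplitude, for independent variables.

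Our proof uses the device of projecting a Gaussian vector on a limiting parameter set (Chernoff 1954; Geyer 1994). Here that set is a paraboloid. Related effects of singular information and mixed rates are studied by Rotnitzky et al. (2000) and Radchenko (2008).

## 6 Conclusion and outlook

For almost every jet, the full local Gaussian fit converges to the solution of a finite-dimensional least squares problem. That problem determines the rate, the covariance matrix and the best attainable accuracy. Independence, a natural null model, can lie outside this regular regime.

The results are pointwise in $z$, and we have not classified all exceptional jets. A natural next step is the limit law of OT's integrated test statistic, which must take account of the points in Theorem 4.

## 7 Appendix

### 7.1 Proof of Theorem 1

**Lemma 1.** *Let $z\ne0$.*

*(a) The map $(g_0,g_1)$ is proper on $\mathcal C$, and $g_0$ takes every real value.*

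*(b) On a non-empty fibre $\mathcal C_w$, $g_0$ is strictly convex and tends to $\infty$ at the relative boundary. Its only critical point there is the maximizer $R^c(w)$ of the determinant.*

*(c) The map $H\mapsto Hw$ from $\mathcal H$ to $\mathbb R^p$ is onto if $w$ has at least three non-zero coordinates. If $w=(w_1,w_2,0,\dots,0)\ne0$, its range is $\tilde w^\perp$, where $\tilde w=(w_1,-w_2,0,\dots,0)$.*

*Proof.* (a) Bounds on $g_0$ and $g_1$ keep $\det R$ away from zero, which gives properness. For a singular correlation matrix $S$, let $R_t=(1-t)S+tI$ and $t\downarrow0$. Then $g_0(R_t)\to\infty$ if $z$ is in the range of $S$, and $g_0(R_t)\to-\infty$ otherwise. The first case occurs for the Gram matrix of $p$ unit vectors in $\mathbb R^2$ with first coordinates $z_i/|z|$. The second occurs for some rank-one matrix with entries $\pm1$. Since $\mathcal C$ is connected, $g_0$ is onto.

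(b) On the fibre, $g_0$ equals $-\frac12\log\det R$ plus a constant. The fibre is bounded, and its relative boundary consists of singular matrices.

(c) A vector $a$ is orthogonal to the range exactly when $a_iw_j+a_jw_i=0$ for all $i\ne j$. Suppose $w_1\ne0$. These equations say that $a_j=-a_1w_j/w_1$ for $j\ge2$, and that $a_1w_iw_j=0$ for distinct $i,j\ge2$. Both claims follow. ∎

The next fact is standard (cf. Asplund 1973).

**Lemma 2.** *Let $W$ be a non-empty closed subset of a Euclidean space. For almost every $x$ there are $w_0\in W$ and $c>0$ such that*

$$|w-x|^2\ge|w_0-x|^2+c|w-w_0|^2\quad\text{for all }w\in W.$$

*Proof.* The function $\Gamma(x)=\sup_{w\in W}(2\langle w,x\rangle-|w|^2)$ is convex and at most $|x|^2$. By Alexandrov's theorem it has a second-order expansion at almost every $x$. At such an $x$, let $w_0$ be a nearest point of $W$. Then $\nabla\Gamma(x)=2w_0$, and for some $C>0$,

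$$\Gamma(x+y)\le\Gamma(x)+2\langle w_0,y\rangle+C|y|^2\quad\text{for all }y.$$

It follows that $|w-x|^2-|w_0-x|^2\ge2\langle w-w_0,y\rangle-C|y|^2$. Take $y=(w-w_0)/C$. ∎

**Openness.** Perturb a regular jet slightly. By (R2) there are feasible points near $R_0$. By properness and (R1), solutions exist and all lie near $R_0$, and by (R2) their multipliers are close to those of $R_0$. Conditions (R2) and (R3) make the Jacobian of the Lagrange equations non-singular. The implicit function theorem thus leaves exactly one solution, at which (R2) and (R3) persist.

**Almost every jet is regular.** The non-regular jets form a closed set, so by Fubini's theorem we may choose $g_0^*$, $w^*=-g_1^*$ and $g_2^*$ in turn outside null sets. By Sard's theorem, take $g_0^*$ to be a regular value of $g_0$. Then $\mathcal S=\{g_0=g_0^*\}$ is a non-empty hypersurface, and $W=w(\mathcal S)$ is closed. Take $w^*$ to be a regular value of $w|_{\mathcal S}$ at which Lemma 2 holds for $W$.

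Suppose first that $w^*\in W$. The feasible set of $(P_2)$ is then a compact manifold on which (R2) holds. Apply Lemma 2 to its image under the injective immersion $g_2$. For almost every $g_2^*$ the solution is unique and the objective grows quadratically away from it. This gives (R1) and (R3).

Suppose next that $w^*\notin W$, and let $w_0$ be its nearest point in $W$. The solutions of $(P_1)$ form the set $\mathcal S\cap\mathcal C_{w_0}$. Each satisfies (R2) and has a multiplier $\lambda$ with

$$\lambda g_0'H+(w^*-w_0)^T\Omega Hw_0=0\quad\text{for all }H\in\mathcal H.\tag{5}$$

*Case 1: some solution has $\lambda\ne0$.* By (5) it is a critical point of $g_0$ on $\mathcal C_{w_0}$. It is therefore the strict minimizer $R^c(w_0)$, and so the only solution. Lemma 2 gives $Q[H,H]\ge c|g_1'H|^2$ on $\mathcal T$. If $g_1'H=0$ and $H\ne0$, then $Hw_0=0$, and (2) gives

$$Q[H,H]=\tfrac\lambda2\operatorname{tr}(\Omega H\Omega H)\ne0.$$

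Hence (R3) holds.

*Case 2: all solutions have $\lambda=0$.* We show that this confines $w^*$ to a null set. By (5) and Lemma 1(c), we may relabel so that $w_0=(w_1,w_2,0,\dots,0)$, and each solution $R$ satisfies

$$w^*-w_0=tR\tilde w_0\tag{6}$$

for a scalar $t$. On the fibre, $\tilde w_0^TR\tilde w_0=2|w_0|^2-z^Tw_0$ is a positive constant, so $t$ is the same for all solutions. Thus (6) holds on their convex hull.

That hull contains $R^c(w_0)$. Indeed, by Lemma 1(b), either $R^c(w_0)$ is a solution or a line through it in the fibre meets $\mathcal S$ on both sides. Hence $w^*=w_0+tR^c(w_0)\tilde w_0$.

Moreover, $Rw_0=z$ forces $w_1(z_1-w_1)=w_2(z_2-w_2)$, so $w_0$ lies on a conic. The map $R^c$ is semialgebraic, and semialgebraic maps do not increase dimension (Bochnak, Coste, and Roy 1998, Section 2.8). So $w^*$ lies in one of finitely many semialgebraic sets of dimension at most $2<p$. This proves part 1.

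**The order.** If $p=3$, (R2) is impossible for $k=2$, since $d=3<4$.

Let $p\ge4$, so that non-empty fibres have dimension at least $d-p\ge2$. If $g_0^*<h(w^*)$, then $(P_2)$ is infeasible. If $g_0^*>h(w^*)$, then $(P_1)$ has several solutions by Lemma 1(b).

The first inequality holds whenever $z^Tw^*<0$, because the fibre is then empty. For the second, note that no coordinate of the analytic map $w(R)$ vanishes identically, as $w(I+tH)=z-tHz+O(t^2)$. By Lemma 1(c), $w(\cdot)$ is a submersion somewhere. Hence $h$ is bounded above on an open set, and the second inequality holds there for large $g_0^*$. By part 1, both orders occur.

**Realizing a jet.** Using a smooth cut-off, interpolate between $\psi(\cdot,I)$ and the exponential of the prescribed quadratic on an $\epsilon$-ball around $z$. This gives a positive function $\psi(\cdot,I)+\chi$ with the required jet, where $\chi$ is bounded uniformly in $\epsilon$. Let $\chi_j$ be the marginals of $\chi$, and let $a_i$ be fixed smooth, compactly supported densities that vanish near $z_i$. Subtract

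$$\sum_j\chi_j(y_j)\prod_{i\ne j}a_i(y_i)-(p-1)\Big(\int\chi\Big)\prod_ia_i(y_i).$$

This restores the marginals. The correction is $O(\epsilon^{p-1})$, is supported in a fixed compact set, and vanishes on a fixed neighborhood of $z$. Positivity is therefore preserved for small $\epsilon$. ∎

### 7.2 The fit as a function of local moments

Let $\mathsf P$ be the orthogonal projection from $L^2(K)$ onto $\mathcal P$, and put $\Lambda(q)=\int Ke^q$. The polynomial $q_R(u)=\log\psi(z+bu,R)$ has components

$$q_R=(\tilde g_0,\ bg_1,\ b^2g_2),\qquad \tilde g_0=g_0+\tfrac{b^2}2\operatorname{tr}g_2.$$

With $\hat U_i=(\hat Z_i-z)/b$, define $\hat s,s_b\in\mathcal P$ by

$$\langle\hat s,q\rangle=\frac1{nb^p}\sum_iK(\hat U_i)q(\hat U_i),\qquad s_b=\mathsf P[f(z+b\,\cdot)].$$

Then $L_n$ and $L_b$ are the cases $s=\hat s$ and $s=s_b$ of

$$L(R;s)=\langle s,q_R\rangle-\Lambda(q_R).$$

The function $\Lambda$ is convex. By (1) it is smooth near the constant $g_0^*$, with gradient $\mathsf Pe^q$, and its Hessian at $g_0^*$ is $f(z)$ times the identity. For $s$ near the constant $f(z)$, the inverse function theorem gives $\bar q$ near $g_0^*$ with $\nabla\Lambda(\bar q)=s$.

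**Lemma 3.** *Suppose that $s\to f(z)$ and $\|q_{R'}-\bar q\|\to0$ along a sequence. Then*

$$\|q_R-\bar q\|\le(1+o(1))\|q_{R'}-\bar q\|$$

*uniformly over all $R\in\mathcal C$ with $L(R;s)\ge L(R';s)$.*

*Proof.* Up to a constant, $-L(R;s)=D(q_R)$, where $D(q)=\Lambda(q)-\Lambda(\bar q)-\langle s,q-\bar q\rangle$. By continuity of the Hessian, $D(q)=\frac12f(z)(1+o(1))\|q-\bar q\|^2$ uniformly on any shrinking ball around $\bar q$. By convexity, $D$ is non-decreasing along rays from $\bar q$, which excludes points farther away. ∎

Now fix a regular jet of order $k$. Rescale the moments by

$$m=\Delta_bs=(s_0,\ b^{-1}s_1,\ b^{2-2k}s_2).$$

Put $m^*=(f,\nabla f,0)(z)$ if $k=1$, and $m^*=(f,\nabla f,\nabla^2f)(z)$ if $k=2$.

**Proposition 1.** *There is a smooth map $\mathcal R(m,b)$, defined near $(m^*,0)$ and even in $b$, with the following properties.*

*(a) There is $\delta>0$ such that $\mathcal R(m,b)$ is the unique maximizer of $L(\cdot\,;\Delta_b^{-1}m)$ over $\mathcal C$ whenever $0<b<\delta$, $\|m-m^*\|<\delta$ and, if $k=1$, $\|m_2\|<\delta b$.*

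*(b) At $(m^*,0)$ we have $\mathcal R=R_0$ and $\partial\mathcal R/\partial m_k=f(z)^{-1}\Pi G^T$, and the full derivative $\mathcal R_m$ is surjective.*

*(c) For $b>0$, the matrix $J=-\nabla^2L$ at $R=\mathcal R(m,b)$ is non-singular, and $\mathcal R_m\Delta_b=J^{-1}(q_R')^T$. Here $q_R'$ is the derivative of $R\mapsto q_R$.*

*Proof.* We write the score equation as a regular perturbation of a Lagrange system, as is done for penalty methods (Fiacco and McCormick 1968).

*Step 1: the equations.* Put $\bar m(R,b)=\Delta_b\mathsf Pe^{q_R}$. Component $j$ of $\mathsf Pe^{q_R}$ is smooth in $(R,b)$, has parity $(-1)^j$ in $b$, and is $O(b^j)$. Hence $\bar m$ extends smoothly and evenly through $b=0$. With $\psi=\psi(z,R)$,

$$\bar m(R,0)=\begin{cases}\psi\cdot(1,\ g_1,\ 0),&k=1,\\ \psi\cdot(1,\ g_1,\ g_2+g_1g_1^T),&k=2.\end{cases}\tag{7}$$

Let $r=\bar m(R,b)-m$. Then

$$-\nabla L=\tilde g_0'^Tr_0+b^2g_1'^Tr_1+b^{2k}g_2'^Tr_2.$$

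For $b>0$, the score equation is therefore equivalent to the following system in $(R,\lambda_0,\lambda_1)$:

$$\tilde g_0'^T\lambda_0+g_1'^T\lambda_1+g_2'^Tr_2=0,\qquad r_0=b^{2k}\lambda_0,\qquad r_1=b^{2k-2}\lambda_1.\tag{8}$$

With the convention $b^0=1$, this system is smooth and even through $b=0$.

*Step 2: the implicit function.* Set $(m,b)=(m^*,0)$. By (7), the equations $r_j=0$, $j<k$, are the constraints of $(P_k)$. On the constraint set, $r_k=f(z)(g_k-g_k^*)$. For $k=1$ we also have $\lambda_1=r_1$ and $r_2=0$. So (8) is the Lagrange system of $(P_k)$ multiplied by $f(z)$, and $R_0$ solves it.

Linearize at this solution, giving $m_k$ an increment $x$, $R$ an increment $H$ and $\lambda_j$ an increment $\dot\lambda_j$. We obtain

$$H\in\mathcal T,\qquad f(z)QH+\sum_{j<k}g_j'^T\dot\lambda_j=G^Tx.$$

Multiplication by $T^T$ and (R3) give $H=f(z)^{-1}\Pi G^Tx$. Condition (R2) then determines $\dot\lambda_j$ for $j<k$, and for $k=1$ the relation $\lambda_1=r_1$ determines $\dot\lambda_1$. Taking $x=0$ shows that the Jacobian of (8) is non-singular. The implicit function theorem now defines $\mathcal R$, which is even by local uniqueness.

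The derivative of (8) in $m$ is surjective: $m_0$ and $m_1$ control the last two equations, and $m_2$ enters the first through the surjection $-g_2'^T$. This proves (b).

For $b>0$, eliminating the multipliers exhibits $b^{-2k}J$ as a Schur complement in the non-singular Jacobian. Differentiating $\nabla L=0$ with respect to $s$ then proves (c).

*Step 3: global maximizers.* To prove (a), it suffices to consider an arbitrary sequence with $b\downarrow0$, $m\to m^*$ and, if $k=1$, $m_2=o(b)$. Put $s=\Delta_b^{-1}m$ and $e=s/m_0-1=O(b)$. Inverting $\mathsf Pe^{\bar q}=s$ gives

$$\bar q=\log m_0+e-\tfrac12\mathsf P(e^2)+O(b^3).$$

Since $\frac12(\beta^Tu)^2=\pi_2(\beta\beta^T)+\frac12|\beta|^2$, it follows that $b^{-j}\bar q_j\to g_j^*$ for $j\le k$. If $k=1$, then also $\bar q_2=o(b)$.

By (R2) and the implicit function theorem, we can choose $R'\to R_0$ with $(q_{R'})_j=\bar q_j$ for $j<k$. With $\delta_0=\|g_k(R_0)-g_k^*\|$, this choice has $\|q_{R'}-\bar q\|=b^k(\delta_0+o(1))$. By Lemma 3, every $R$ with $L(R;s)\ge L(R';s)$ satisfies

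$$\|q_R-\bar q\|\le b^k(\delta_0+o(1)).$$

In particular $b^2g_2(R)\to0$. Consequently $g_j(R)\to g_j^*$ for $j<k$, and $\|g_k(R)-g_k^*\|\le\delta_0+o(1)$.

By Lemma 1(a), all such $R$ eventually lie in one compact subset of $\mathcal C$, so maximizers exist. Their limit points solve $(P_k)$, so they converge to $R_0$ by (R1).

Each maximizer solves (8). Its multipliers converge too, by the first equation in (8) and the injectivity of $(g_j'^T)_{j<k}$ at $R_0$. Local uniqueness identifies the maximizer with $\mathcal R(m,b)$. ∎

### 7.3 Proof of Theorem 2

We need a standard kind of kernel central limit theorem. The argument follows the Lindeberg approach used by Coulon-Prieur and Doukhan (2000) and El Machkouri (2011).

**Lemma 4.** *Assume conditions 2 and 3, $nb^p\to\infty$ and $b^2\log n\to0$. Let $f$ be bounded and continuous at $z$. If $\varphi$ is Lipschitz and obeys a bound of the form (1), then*

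$$\sqrt{nb^p}\Big\{\frac1{nb^p}\sum_i\varphi(\hat U_i)-\int\varphi(u)f(z+bu)\,du\Big\}\xrightarrow{\mathcal L}\mathcal N\Big(0,\ f(z)\int\varphi^2\Big).$$

*Proof.* First use $U_i=(Z_i-z)/b$ in place of $\hat U_i$. Put $a=b^p$ and $e_j=E|\varphi(U_0)\varphi(U_j)|+a^2$. By condition 3, $e_j=O(a^2)$ uniformly for $j\ge j_0$. Truncating $\varphi$ to a large ball shows that $e_j=o(a)$ for $1\le j<j_0$. Splitting the following sum at $j=\epsilon/a$, and then letting $\epsilon\downarrow0$, gives

$$\sum_{j\ge1}\min\{e_j,\alpha_{\rm mix}(j)\}=o(a).\tag{9}$$

Let $\xi_i=\{\varphi(U_i)-E\varphi(U_i)\}/\sqrt{na}$, with partial sums $S_i$. Then $nE\xi_1^2\to\varsigma^2=f(z)\int\varphi^2$ and $nE|\xi_1|^3\to0$.

Write $e^{\mathrm itS_{i-1}}-1$ as the sum over $1\le j<i$ of the differences $e^{\mathrm itS_{i-j}}-e^{\mathrm itS_{i-j-1}}$. The $j$th difference has modulus at most $|t\xi_{i-j}|$. Its covariance with $\xi_i$, or with $\xi_i^2$, is at most $C_t(na)^{-1}\min\{e_j,\alpha_{\rm mix}(j)\}$ in modulus. The first bound is direct, and the second is the mixing inequality for bounded variables. By (9) and a second-order expansion of $e^{\mathrm it\xi_i}$,

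$$Ee^{\mathrm itS_i}=\Big(1-\frac{t^2\varsigma^2}{2n}\Big)Ee^{\mathrm itS_{i-1}}+o(n^{-1})$$

uniformly in $i\le n$. Iteration gives the normal limit.

It remains to replace $U_i$ by $\hat U_i$. The empirical process of a stationary real sequence with continuous marginal and strong mixing coefficients $O(j^{-\beta})$, $\beta>1$, converges weakly in the uniform norm (Rio 2017, Theorem 7.2). Thus $\epsilon_n=\max_j\|\hat F_j-F_j\|_\infty=O_P(n^{-1/2})$.

With probability tending to one, the following holds for every $i$. If $|Z_i-z|_\infty\le1$, then $|\hat U_i-U_i|\le C\epsilon_n/b\le1$, so that

$$|\varphi(\hat U_i)-\varphi(U_i)|\le C(\epsilon_n/b)e^{-c_0|U_i|^2/2}.$$

Otherwise both $|U_i|$ and $|\hat U_i|$ exceed $1/(2b)$. The normalized sum therefore changes by

$$O_P(b^{p/2-1})+O\big(ne^{-c_0/(4b^2)}\big),$$

which tends to zero since $p\ge3$ and $b^2\log n\to0$. ∎

Apply Lemma 4 to $\varphi=Kq$, $q\in\mathcal P$. It gives

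$$\sqrt{nb^p}(\hat s-s_b)\xrightarrow{\mathcal L}Y\sim\mathcal N(0,\mathsf C),\qquad\langle\mathsf Cq,q\rangle=f(z)\int K^2q^2,\tag{10}$$

where $\mathsf C$ is positive definite. Put $m_b=\Delta_bs_b$ and $\hat m=\Delta_b\hat s$. The operator $b^k\Delta_b$ converges to the projection on component $k$. Hence

$$\sqrt{nb^{p+2k}}(\hat m-m_b)\xrightarrow{\mathcal L}\pi_k(Y_k).\tag{11}$$

**(a)** Taylor's formula gives $m_b\to m^*$, and $(m_b)_2=o(b)$ if $k=1$. By (10) and condition 4, the same holds in probability for $\hat m$. Proposition 1 gives $R_b=\mathcal R(m_b,b)$ and, with probability tending to one, $\hat R=\mathcal R(\hat m,b)$.

**(b)** By smoothness of $\mathcal R$,

$$\hat\rho-\rho_b=\mathcal R_m(m_b,b)(\hat m-m_b)+O_P\{(nb^{p+2k})^{-1}\}.\tag{12}$$

By (11), the normalized limit is $f(z)^{-1}\Pi G^TY_k$, whose covariance is (3).

Next define $\hat{\mathsf C}$ by $\langle\hat{\mathsf C}q,q\rangle=(nb^p)^{-1}\sum_i(K^2q^2)(\hat U_i)$. Lemma 4 gives $\hat{\mathsf C}\to\mathsf C$ in probability. By Proposition 1(c), with $\mathcal R_m$ evaluated at $(\hat m,b)$,

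$$nb^{p+2k}\hat V=\mathcal R_m(b^k\Delta_b)\hat{\mathsf C}(b^k\Delta_b)\mathcal R_m^T\xrightarrow{P}\Sigma.$$

**(c)** The additional smoothness and the symmetry of $K$ give $m_b=m^*+b^2\dot m+o(b^2)$ for some $\dot m$. Since $\mathcal R$ is even in $b$, the claim holds with $B=\mathcal R_m\dot m+\frac12\partial_b^2\mathcal R$, evaluated at $(m^*,0)$.

**(d)** Write $q'=q'_{R_b}$. Then $M_b=q'^T\mathsf C_bq'$, where $\langle\mathsf C_bq,q\rangle=b^{-p}\operatorname{Var}\{(Kq)(U_1)\}$ and $\mathsf C_b\to\mathsf C$. By Proposition 1(c), the standardized linear term in (12) is

$$\big(M_b^{-1/2}q'^T\mathsf C_b^{1/2}\big)\ \mathsf C_b^{-1/2}\sqrt{nb^p}(\hat s-s_b).$$

The first factor has orthonormal rows. By (10) and a subsequence argument, the product converges to $\mathcal N(0,I_d)$.

For the remainder, note that $J_b^{-1}M_bJ_b^{-1}=\mathcal R_m\Delta_b\mathsf C_b\Delta_b\mathcal R_m^T$. Its smallest eigenvalue stays away from zero, because $\Delta_b\ge I$ and $\mathcal R_m$ has a surjective limit. Thus $M_b^{-1/2}J_b$ is bounded, and the standardized remainder is $O_P\{(nb^{p+4k})^{-1/2}\}$. ∎

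### 7.4 Proof of Theorem 3

For small $\epsilon$, every $\tilde f\in\mathcal F_\epsilon$ has a regular jet of order $k$, and $m^*(\tilde f)$ is within $\delta/2$ of $m^*(f)$. One map $\mathcal R$ therefore serves the whole class, and

$$\alpha_0(\tilde f)=\alpha\{\mathcal R(m^*(\tilde f),0)\}.\tag{13}$$

Take $b=n^{-1/(2\ell+p)}$, so that $r_n=b^{\ell-k}=(nb^{p+2k})^{-1/2}$.

**(a)** By Taylor's formula, $m_b$ is an even polynomial in $b$ with bounded coefficients and constant term $m^*(\tilde f)$, plus $O(b^{\ell-k})$. If $k=1$, then also $(m_b)_2=O(b^2)$. These bounds are uniform over the class. As $\alpha\circ\mathcal R$ is smooth and even in $b$,

$$\alpha(R_b)=\alpha_0(\tilde f)+\sum_{1\le j<N}a_j(\tilde f)b^{2j}+O(r_n)$$

uniformly. The weights $c_i$ cancel the sum.

Chebyshev's inequality and the last part of the proof of Lemma 4 give $\hat s-s_b=O_P\{(nb^p)^{-1/2}\}$. This is uniform too, since the densities are uniformly bounded and each $\|\hat F_j-F_j\|_\infty$ is distribution-free. Proposition 1 now yields $\hat\alpha_{ib}-\alpha(R_{ib})=O_P(r_n)$ uniformly.

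**(b)** We use the usual two-point construction (cf. Stone 1980), arranged to preserve the marginals. Since $\sigma^2>0$, there is $x$ with $\nabla\alpha(R_0)^T\Pi G^Tx\ne0$. Choose a smooth $\chi_0$ supported in $|u|<1/2$, with $\nabla^j\chi_0(0)=0$ for $j<k$ and $\nabla^k\chi_0(0)=x$. With $e_1,e_2$ the first two unit vectors, put

$$\chi(u)=\chi_0(u)-\chi_0(u-e_1)-\chi_0(u-e_2)+\chi_0(u-e_1-e_2).$$

All one-dimensional marginals of $\chi$ vanish. For small fixed $t>0$ and large $n$, the function $f_n=f+tb^\ell\chi((\cdot-z)/b)$ therefore belongs to $\mathcal F_\epsilon$.

Only component $k$ of $m^*$ changes, and it changes by $tr_nx$. By (13) and Proposition 1(b), $|\alpha_0(f_n)-\alpha_0(f)|\ge2cr_n$ for some $c>0$.

On the other hand, $\int(f_n-f)^2/f\le Ct^2/n$. The chi-square divergence between the two sample laws is thus at most $e^{Ct^2}-1$, and for small $t$ their total variation distance is at most $1/2$. The two error probabilities of any estimator then sum to at least $1/2$. ∎

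### 7.5 Proof of Theorem 4

Here $s_b=\nabla\Lambda(q_I)$ exactly. Let $\bar q$ correspond to $\hat s$. By (10) and $nb^{p+6}=c^{p+6}$,

$$y^{(n)}=b^{-3}(\bar q-q_I)\xrightarrow{\mathcal L}y,$$

where $y$ is centered Gaussian with $\operatorname{Var}\langle y,q\rangle=\tau^2\int K^2q^2$.

Put $\zeta=\bar z^Ty_1/|\bar z|$, and let $\eta$ be the orthogonal projection of $y_2$ on $\mathcal H_z$. These are independent by parity. They have the stated laws, since $\|H\|^2=\frac\mu2\operatorname{tr}H^2$ and $\int K^2\pi_2(H)^2=\frac{\nu_2}2\operatorname{tr}H^2$ for $H\in\mathcal H$. By the extended continuous mapping theorem, it suffices to find the limit of all maximizers along a deterministic sequence $y^{(n)}\to y$ with $\eta\ne0$.

*Step 1: the limiting parameter set.* Put $x(R)=b^{-3}(q_R-q_I)$, so that $x_1=(z-w)/b^2$ and $x_2=(I-\Omega)/b$. Suppose that $x_1$ and $x_2$ are bounded, and write $H=R-I$. Then

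$$H=bx_2+O(b^2),\qquad Hz=b^2Rx_1,\qquad bx_0=\tfrac14\operatorname{tr}x_2^2+\tfrac12z^Tx_1+O(b).\tag{14}$$

The last relation uses $\log\det R=-\frac12\operatorname{tr}H^2+O(b^3)$. By (14), every finite limit point of a sequence $x(R)$ belongs to

$$\mathcal K=\{x\in\mathcal P:\ x_1\in\mathcal V,\ x_2\in\mathcal H_z,\ z^Tx_1+\|x_2\|^2/\mu=0\}.$$

Conversely, let $(a,\beta,A)\in\mathcal K$. Choose $H_1,H_2\in\mathcal H$ with $H_1z=\beta$ and $z^TH_2z=2$, and put

$$R_t=I+bA+b^2(H_1+tH_2),\qquad|t|\le1.$$

Uniformly in $t$, we have $x_2(R_t)=A+O(b)$, $x_1(R_t)=\beta+tH_2z+O(b)$ and $bx_0(R_t)=t+O(b)$. The intermediate value theorem gives $t=O(b)$ with $x_0(R_t)=a$. Every point of $\mathcal K$ is therefore a limit of points $x(R)$.

*Step 2: projection.* Lemma 3 with $R'=I$ shows that $x(R)$ is bounded over all $R$ whose likelihood is at least that of $I$. These $R$ are within $O(b)$ of $I$, so maximizers exist. Applying Lemma 3 to the sequences of Step 1 shows that every limit point of $x(\hat R)$ is a nearest point to $y$ in $\mathcal K$.

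For given $x_2=A$, the best $x_0$ and $x_1$ are unique. Up to a constant, the remaining squared distance is

$$(\zeta+\|A\|^2/\omega)^2+\|A-\eta\|^2.\tag{15}$$

For given $\|A\|=\theta>0$, the best direction is $\eta/\|\eta\|$. In that direction, the derivative of (15) in $\theta$ is negative at zero and vanishes exactly when (4) holds. By Descartes' rule of signs, (4) has one positive root. The nearest point is thus unique, and (14) gives the convergence in (a).

*Step 3: non-normality.* Comparison with $A=0$ in (15) gives $\theta^2\le\omega(2|\zeta|+\|\eta\|)$. Hence $Ee^{t\|A\|^2}<\infty$ for every $t$. The law of $A$ is rotation invariant on $\mathcal H_z$ and has no mass at zero, so non-zero linear functionals of $A$ are non-degenerate. No non-degenerate normal variable has all these exponential moments. This completes (a).

*Step 4: the LGPC.* We have $\alpha(I+H)=H_{12}+O(\|H\|^2)$. Under the assumption in (b), the matrix $H$ displayed in Section 4.2, with $w=z$, belongs to $\mathcal H_z$ and has $H_{12}\ne0$. So (b) follows from (a).

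In (c), the elements of $\mathcal H_z$ have $(A_{12},A_{13},A_{23})=t(0,z_2,-z_1)$, so that $\theta^2=\mu t^2(z_1^2+z_2^2)$. Since $z^T(\hat R-I)z=2z_1z_2\hat\rho_{12}$, (14) and the definition of $\mathcal K$ give

$$\frac{\hat\rho_{12}}{b^2}\to-\frac{\theta^2}{2\mu z_1z_2},\qquad\frac{\hat\rho_{13}\hat\rho_{23}}{b^2}\to-\frac{\theta^2z_1z_2}{\mu(z_1^2+z_2^2)}.$$

Finally, $\hat\alpha=(\hat\rho_{12}-\hat\rho_{13}\hat\rho_{23})(1+o(1))$, which proves (c). ∎
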